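# COLLAPSING FLOWS FOR NON-SINGULAR RANDOM WALKS ON COMPACT GROUPS

Claude

*Autonomous unpublished manuscript*

**Abstract.** If a random walk on a group is simulated by giving every starting point the same increments, no two paths ever meet. We ask whether another choice of independent, identically distributed one-step maps makes all paths merge. On a compact metrizable group, we prove that such maps exist for every uniformly ergodic walk whose step law is not singular with respect to Haar measure. No regularity of the density is needed: the walk may have no 1-small set of positive measure and no finitely coupled field. The result extends to uniformly ergodic kernels on a compact homogeneous space which dominate a non-zero invariant density. The merging time has geometric tails, but we obtain no useful bound on its size.

## 1. Introduction

Let $P$ be a Markov kernel on a standard Borel space $E$. A *field* for $P$ is a family $\mathfrak X=(\mathfrak X(x):x\in E)$ of $E$-valued random variables, jointly measurable in $x$ and the sample point, such that

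$$\mathbb P(\mathfrak X(x)\in dy)=P(x,dy),\qquad x\in E.\tag{1}$$

Independent copies of $\mathfrak X$ compose to a *flow* $F_{s,t}=\mathfrak X^{(t-1)}\circ\cdots\circ\mathfrak X^{(s)}$, which runs the chain from all starting points at once.

**Definition 1.** *The flow* collapses *if there is an almost surely finite random time $\tau$ such that $F_{0,\tau}$ is constant on $E$.*

Collapse is what makes Coupling From The Past (Propp and Wilson, 1996) terminate. By the coupling inequality, it forces $P$ to be uniformly ergodic. Breyer and Roberts (2002), whose terminology we use, point out that the Gaussian walk on the circle is uniformly ergodic although its obvious flow consists of rotations. They show how to modify such a flow so that it collapses. Our question is whether a collapsing flow exists for *every* uniformly ergodic walk with a density, however rough.

The equivalence between uniform ergodicity and Coupling From The Past (Foss and Tweedie, 1998) does not settle this. It provides a collapsing flow for some power $P^m$, not for $P$ itself; see Fill, Machida, Murdoch and Rosenthal (2000) and Kendall (2004). For coalescence on finite state spaces, see Grimmett and Holmes (2025).

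**Regular densities.** A set is *1-small* if the measures $P(x,\cdot)$, for $x$ in the set, have a common non-zero minorant. Theorem 8 of Breyer and Roberts (2002) gives a collapsing flow for a uniformly ergodic kernel with a suitably dominated density, provided finitely many 1-small sets cover $E$. The multigamma couplers of Murdoch and Green (1998) rest on minorizations of the same kind. For walks on the line, Wilson (2000) writes the step law as a mixture of uniform laws on intervals.

**Rough densities.** Kendall and Montana (2002) showed that a kernel with a density may have no 1-small set of positive measure. Among random walks, consider steps uniform on a compact nowhere dense subset $K$ of the circle, of positive measure. If $C$ is 1-small and $S$ is the support of the minorant, then $S$ has positive measure and $S-\overline C\subset K$. Steinhaus's theorem shows that $\overline C$ is null. Moreover, every field for this walk almost surely has infinite range, since a finite range $S$ would put all rational points in the nowhere dense set $S-K$. None of the couplers above applies.

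Nevertheless this walk has a collapsing flow. Corollary 3 shows that so does every uniformly ergodic walk with a non-singular step law on a compact metrizable group. It follows from Theorem 2, which treats uniformly ergodic kernels dominating a non-zero invariant density on a compact homogeneous space.

The proof first maps $E$ into a countable set, which we call a comb, and then makes the comb very sparse (Sections 3 and 4). The points of a sparse and sufficiently regular comb can be sent to a few values by an antithetic coupling (Section 5). That coupling depends on the whole comb, whereas the next field must be independent of it. We overcome this by writing instructions into the positions of the points (Section 6).

Several ingredients are borrowed. Lemma 4 is the splitting of Nummelin (1978). Coupling by the first acceptable term of a common sequence is well known; see Angel and Spinka (2019). Lemma 9 starts from the spectral regularity lemma, whose compatibility with symmetries was noted by Szegedy (2011). Lemma 11 is an energy increment argument as in Frieze and Kannan (1999). Antithetic sampling is due to Hammersley and Morton (1956), and Section 6 is in the spirit of secret sharing (Shamir, 1979).

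## 2. Invariant densities and partial fields

Let a compact metrizable group $G$ act continuously and transitively on a compact metric space $E$, and let $\lambda$ be the invariant probability measure.

**Theorem 2.** *Let $P$ be a uniformly ergodic kernel on $E$ such that*

$$P(x,dy)\ge q(x,y)\lambda(dy),\qquad x\in E.\tag{2}$$

*Here $q\ge0$ is Borel, $\int q(x,y)\lambda(dy)>0$, and for all $g\in G$ and $x\in E$ we have $q(gx,gy)=q(x,y)$ for almost every $y$. Then $P$ has a field whose flow collapses at a time with geometric tails. Given any field $\mathfrak X_0$ for $P$ and any $\epsilon\in(0,1)$, the new field can be chosen to coincide with $\mathfrak X_0$ with probability at least $1-\epsilon$.*

**Corollary 3.** *Consider a random walk $X_{t+1}=X_t\zeta_t$ on a compact metrizable group, with a step law which is not singular with respect to Haar measure. It has a collapsing flow if and only if it is uniformly ergodic. If the group is connected, it always has one.*

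*Proof.* Let $f$ be the density of the absolutely continuous part of the step law. Apply Theorem 2 to the action by left multiplication, with $q(x,y)=f(x^{-1}y)$. On a compact connected group, the convolution powers of a non-singular law converge to Haar measure in total variation (Bhattacharya, 1972), so the walk is uniformly ergodic. $\square$

We assume the hypotheses of Theorem 2 until the end of Section 6, and write $\pi$ for the stationary law. Choose $\beta>0$ such that $A_x=\{y:q(x,y)\ge\beta\}$ has positive measure. Then

$$P(x,\cdot)\ge\beta\,\lambda(\cdot\cap A_x).\tag{3}$$

Since $A_{gx}=gA_x$ up to a null set, $\alpha=\lambda(A_x)$ does not depend on $x$. We put $c=\alpha/4$. The group acts continuously on $L^2(\lambda)$ and its orbit maps are quotient maps, so $x\mapsto 1_{A_x}$ is continuous into $L^2(\lambda)$. Thus

$$d(x,y)=\lambda(A_x\,\triangle\,A_y)$$

is a continuous pseudometric.

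All probability spaces are complete and are enlarged when needed. Events concerning the size of a range are then measurable by the projection theorem. We use freely that a kernel into a standard Borel space can be realized as a jointly measurable function of its argument and a uniform variable (Kallenberg, 2002, Lemma 3.22).

A *partial field* is a jointly measurable family $Y(x)$, which is allowed to be undefined, such that

$$\mathbb P(Y(x)\text{ is defined and lies in }S)\le L\,P(x,S)$$

for some constant $L\ge1$, all $x$ and all Borel $S$. By (3), a bound by a constant times $\lambda(S\cap A_x)$ suffices.

**Lemma 4.** *For every partial field $Y$ there are a field $\mathfrak X$ and an event of positive probability, independent of $Y$, on which $\mathfrak X(x)=Y(x)$ wherever $Y(x)$ is defined.*

*Proof.* Toss an independent coin with success probability $1/(2L)$, and put $P'(x,S)=\mathbb P(Y(x)\in S)/(2L)$. Use $Y(x)$ if the toss succeeds and $Y(x)$ is defined. Otherwise use an independent field for the kernel $(P(x,\cdot)-P'(x,\cdot))/(1-P'(x,E))$. $\square$

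**Lemma 5.** *If $\pi(W)>0$, some finite composition of independent fields maps $E$ into $W$ with positive probability.*

*Proof.* Choose $t\ge1$ and $a>0$ with $P^t(x,W)\ge a$ for all $x$. Put $W_0=W$ and $W_j=\{x:P^j(x,W)\ge aj/t\}$ for $1\le j\le t$, so that $W_t=E$. For $x\in W_j$,

$$aj/t\le P^j(x,W)\le P(x,W_{j-1})+a(j-1)/t.$$

Hence $P(x,W_{j-1})\ge a/t$, and sampling from $P(x,\cdot)$ conditioned on $W_{j-1}$ gives a partial field from $W_j$ into $W_{j-1}$. Apply Lemma 4 for $j=t,\dots,1$. $\square$

Our aim is to find finitely many independent fields, not necessarily with the same law, whose composition is constant with positive probability. Lemma 5 does this when $E$ is finite. We may therefore assume that $E$ is infinite, so that $\lambda$ has no atoms.

**Definition 6.** *A random sequence $(x_l)$ in $E$ is* attainable *if one can construct, jointly with it, finitely many mutually independent fields with the following property. With positive probability, the range of their composition lies in the union of $\{x_l:l\ge1\}$ and a finite set.*

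## 3. Passing from one comb to another

A *filtration* $\mathcal P=(\mathcal P_i)_{i\ge1}$ is a sequence of finite Borel partitions of $E$, each refining the previous one. We write $\mathcal P_i(w)$ for the cell containing $w$, and ignore null cells in sums and minima. Put

$$p_i(x,w)=\lambda(A_x\mid\mathcal P_i(w)).$$

For fixed $x$ and $w\sim\lambda$, this is a $[0,1]$-valued martingale with mean $4c$. Therefore

$$\lambda\{w:\lim_i p_i(x,w)>2c\}\ge 2c\qquad\text{for every }x.\tag{4}$$

**Definition 7.** *The* $\mathcal P$-comb *consists of a point $w\sim\lambda$, its* centre, *and points $y_1,y_2,\dots$ which, given $w$, are independent with laws $\lambda(\cdot\mid\mathcal P_i(w))$. A* perturbation *of the comb is a random sequence $(y_i')$ such that, for every $i$:*

*(a) $y_i'$ has density at most $i^2$ with respect to $\lambda$;*

*(b) given $w$, the point $y_i'$ is independent of $(y_1,\dots,y_{i-1})$;*

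*(c) $\mathbb P(y_h\in A_x,\ y_h'\notin A_x\mid w,y_i')\le2^{-h}$ for all $h<i$ and $x\in E$.*

Each $y_i$ has law $\lambda$, so the comb is a perturbation of itself. Other perturbations will appear only in Section 6. Throughout, let $m(l)=\lceil\log^2(l+1)\rceil$.

**Lemma 8.** *Let $(x_l)$ be attainable, let $v$ be a random point on the same probability space, and let $\mathcal P$ be a filtration. Suppose that, for an independent $w\sim\lambda$,*

$$\lim_{k\to\infty}\ \sup_{l\ge k}\ \max_{k\le i\le m(l)}|p_i(x_l,w)-p_i(v,w)|=0\quad\text{a.s.}\tag{5}$$

*Then every perturbation of the $\mathcal P$-comb is attainable.*

*Proof.* Construct the comb and its perturbation independently of $(x_l)$, $v$ and the fields which attain $(x_l)$. Call $i$ *good* for $(x,w)$ if $p_h(x,w)\ge c$ whenever $i/2\le h<i$. By (b) and (c), when $i$ is good,

$$\mathbb P(y_h'\notin A_x\text{ for all }h<i\mid w,y_i')\le\eta_i:=(1-c)^{(i-1)/2}+2^{1-i/2}.\tag{6}$$

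By (4) and (5), there is a deterministic $k$ for which the following event $\Omega_1$ has positive probability: the inclusion in Definition 6 holds, and $p_h(x_l,w)\ge c$ for all $l\ge k$ and $k\le h\le m(l)$.

Let $I(x)$ be the first index $i$ with $y_i'\in A_x$. Define $Y(x)=y'_{I(x)}$ if $I(x)\le2k$, or if $I(x)$ is finite and good for $(x,w)$. By (a) and (6),

$$\mathbb P(Y(x)\in S)\le\Big(\sum_{i\le2k}i^2+\sum_{i>2k}i^2\eta_i\Big)\lambda(S\cap A_x).$$

Thus $Y$ is a partial field, independent of the earlier fields.

On $\Omega_1$, every $i$ with $2k<i\le m(l)$ is good for $(x_l,w)$, provided $l\ge k$. For large $l$, therefore, $Y(x_l)$ is undefined only if $I(x_l)>m(l)$. Given $w$ and the earlier variables, this has probability at most $\eta_{m(l)}$, which is summable in $l$. So almost surely on $\Omega_1$, all but finitely many $x_l$ are sent into $\{y_i':i\ge1\}$. Lemma 4 completes the proof. $\square$

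## 4. Thinning with the help of the group

We need partitions which approximate the kernel and which the kernel nearly respects. Apart from the properties of $A_x$ recorded in Section 2, this is our only use of the group.

**Lemma 9.** *There are a filtration $(\mathcal B_n)$ and numbers $M_n\ge3^n$ such that:*

*(i) $|\mathcal B_n|\le M_n$ and $\log\log M_n=O(n\log n)$;*

*(ii) if $x,x'$ share a cell of $\mathcal B_{n+1}$, then $|\lambda(A_x\cap B)-\lambda(A_{x'}\cap B)|\le6M_n^{-3}$ for all $B\in\mathcal B_n$;*

*(iii) if two random points $x,x'$ each have law $\lambda$ and almost surely share a cell of $\mathcal B_n$, then $\mathbb E|\lambda(A_x\cap S)-\lambda(A_{x'}\cap S)|\le6/n$ for every Borel $S$.*

*Proof.* On real $L^2(\lambda)$, define $Tf(x)=\int_{A_x}f\,d\lambda$. This operator commutes with the action of $G$, has Hilbert–Schmidt norm at most $1$, and takes values in the continuous functions. Let $V_n$ be the sum of the eigenspaces of $TT^*$ with eigenvalue greater than $n^{-2}$. These spaces are invariant and increase with $n$, and $\dim V_n\le n^2$.

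Let $\rho_n$ be the orthogonal representation of $G$ on $V_n$. Using the operator norm, define a pseudometric with compact balls by

$$d_n(x,y)=\min\{\|\rho_n(g)-I\|:gx=y\}.$$

The set $\rho_n(G)$ lies in the unit ball of a normed space of dimension at most $n^4$. Hence, for $r\le1$, the space $(E,d_n)$ has an $r$-net with at most $(3/r)^{n^4}$ points. Define

$$r_1=1,\qquad M_n=\prod_{k\le n}(3/r_k)^{k^4},\qquad r_{n+1}=M_n^{-9}.$$

Then $\log M_{n+1}\le11(n+1)^4\log M_n$, which gives the growth bound in (i).

For each point $z$ of an $r_n$-net for $d_n$, choose a radius $t\in[r_n,2r_n]$ such that

$$\int|d_n(z,y)-t|^{-1/2}\lambda(dy)\le3r_n^{-1/2}.$$

This is possible because the average of the left side over $t$ is at most $2\sqrt2\,r_n^{-1/2}$. The resulting balls cover $E$. Partition $E$ by assigning each point to the first ball which contains it, and let $\mathcal B_n$ be the common refinement of the first $n$ such partitions. It has at most $M_n$ cells, each of $d_n$-diameter at most $4r_n$, and it is defined using at most $M_n$ balls.

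For (ii), write $x'=gx$ with $\|\rho_{n+1}(g)-I\|\le4r_{n+1}$. The difference to be estimated is at most $\lambda(B\,\triangle\,g^{-1}B)$. The element $g$ moves *every* point by at most $4r_{n+1}$ in each $d_k$, $k\le n$. A point of $B\,\triangle\,g^{-1}B$ therefore satisfies $|d_k(z,y)-t|\le4r_{n+1}$ for one of the defining balls. By Markov's inequality and $1/r_n\le M_n$,

$$\lambda(B\,\triangle\,g^{-1}B)\le M_n\cdot6(r_{n+1}/r_n)^{1/2}\le6M_n^{-3}.$$

For (iii), write $T1_S=u+u'$, where $u$ is the orthogonal projection onto $V_n$. Then $\|u\|_2\le1$ and $\|u'\|_2\le1/n$. The sum of the squares of an orthonormal basis of $V_n$ is invariant, hence equal to $\dim V_n$ everywhere. It follows that $\|f\|_\infty\le n\|f\|_2$ on $V_n$, and so

$$|u(x)-u(x')|\le n\,d_n(x,x')\le4nr_n\le4/n.$$

Finally, $\mathbb E|u'(x)-u'(x')|\le2/n$. $\square$

The cells of $\mathcal B_n$ with measure below $M_n^{-2}$ have total measure at most $1/M_n$. Consequently, for almost every $w$,

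$$\lambda(\mathcal B_n(w))\ge M_n^{-2}\qquad\text{for all large }n.\tag{7}$$

We shall use the four filtrations $\mathcal P^a=(\mathcal B_{n_a(i)})_{i\ge1}$, where

$$n_1(i)=\lceil\log^{1/3}(i+1)\rceil,\qquad n_2(i)=\lceil i^{1/8}\rceil,$$

$$n_3(i)=\lceil\exp(i^{1/4})\rceil,\qquad n_4(i)=\lceil\exp\exp(i^{1/4})\rceil.$$

For $a=1,2,3$, they satisfy $n_{a+1}(m(l))<n_a(l)$ for all large $l$.

**Proposition 10.** *The $\mathcal P^4$-comb is attainable.*

*Proof.* We first work with $\mathcal P^1$ and a deterministic centre. By (4) and Fubini's theorem, there are an integer $k$ and a point $v$ satisfying (7) such that

$$W=\{x:p_i(x,v)\ge c\text{ for all }i\ge k\}$$

has $\pi(W)>0$. Draw independent points $x_i\sim\lambda(\cdot\mid\mathcal P_i^1(v))$. For $x\in W$, let $Y(x)$ be the first of $x_k,x_{k+1},\dots$ which lies in $A_x$, or $v$ if there is none. For each fixed $x\in W$ the last case has probability zero, and

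$$\mathbb P(Y(x)\in S)\le\lambda(S\cap A_x)\sum_{i\ge k}\frac{(1-c)^{i-k}}{\lambda(\mathcal P_i^1(v))}.$$

The series converges by (7), since $\log M_{n_1(i)}=o(i)$. Thus $Y$ is a partial field, and $(x_i)$ is attainable by Lemmas 4 and 5.

Now let $a\le3$, and suppose that we have an attainable sequence with $x_l\in\mathcal P^a_l(v)$ for some point $v$. If $l$ is large, $i\le m(l)$ and $n=n_{a+1}(i)$, then $x_l$ and $v$ share a cell of $\mathcal B_{n+1}$. By Lemma 9(ii) and (7), the martingales associated with $\mathcal P^{a+1}$ satisfy

$$|p_i(x_l,w)-p_i(v,w)|\le6/M_n$$

once $i$ is large enough. This proves (5), so the $\mathcal P^{a+1}$-comb is attainable by Lemma 8. Apply this argument three times. $\square$

## 5. An antithetic coupling on a regular comb

For a Borel set $R$ of positive measure, put

$$f_R(s)=\int1_{A_y}(s)\,\lambda(dy\mid R),\qquad e(R)=\sup_S\int\big|\langle1_{A_y}-f_R,1_S\rangle\big|\,\lambda(dy\mid R).$$

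The supremum is over Borel sets, and the inner product is that of $L^2(\lambda)$.

**Lemma 11.** *There is a filtration $\mathcal R$, with mesh tending to zero, such that*

$$\log_2|\mathcal R_i|\le2\cdot16^i,\qquad\sum_{R\in\mathcal R_i}\lambda(R)e(R)\le4^{-i}.\tag{8}$$

*Proof.* Start from $\mathcal R_0=\{E\}$. At stage $i$, first refine $\mathcal R_{i-1}$ by the $i$-th member of a countable base for the topology. By compactness, this makes the mesh tend to zero.

Suppose that the current partition violates the second inequality. Choose sets $S_R$ which witness the violation, and split each cell $R$ into $R_+$ and $R_-$ according to the sign of $\langle1_{A_y}-f_R,1_{S_R}\rangle$. The energy $\sum_R\lambda(R)\|f_R\|_2^2$ increases by

$$\sum_{R,\pm}\lambda(R_\pm)\|f_{R_\pm}-f_R\|_2^2\ \ge\ \Big(\sum_{R,\pm}\lambda(R_\pm)\big|\langle f_{R_\pm}-f_R,1_{S_R}\rangle\big|\Big)^2>16^{-i}.$$

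Since the energy lies in $[0,1]$, at most $16^i$ such rounds occur. Each round at most doubles the number of cells. $\square$

**Corollary 12.** *Every perturbation of the $\mathcal R$-comb is attainable.*

*Proof.* Let $(x_l)$ be the $\mathcal P^4$-comb, with centre $v$. Averaging over an independent $w$ and applying Lemma 9(iii) to each cell of $\mathcal R_i$, we obtain

$$\mathbb E\max_{i\le m(l)}|p_i(x_l,w)-p_i(v,w)|\le\frac{6\,m(l)\,|\mathcal R_{m(l)}|}{n_4(l)}.$$

This is summable in $l$, because $16^{m(l)}=o(\exp(l^{1/4}))$. Hence (5) holds, and Lemma 8 applies. $\square$

From now on, $(w,y_1,y_2,\dots)$ is the $\mathcal R$-comb. For a Borel set $C$ of positive measure, let $\mu_{C,y}=\lambda(\cdot\mid C\cap A_y)$. If $C\cap A_y$ is null, let $\mu_{C,y}=\lambda(\cdot\mid C)$ instead.

**Lemma 13.** *Fix $C$ and an integer $J\ge2$. For all sufficiently large $k$, there are random points $(Z_i)_{i\ge k}$ such that, given the comb, $Z_i$ has law $\mu_{C,y_i}$, and*

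$$\mathbb P\big(\lambda(C\cap A_w)>0,\ \#\{Z_i:i\ge k\}>J\big)\le2/J.$$

*Proof.* Write $f_i=f_{\mathcal R_i(w)}$. For each $s$, the sequence $f_i(s)$ is a bounded martingale in $w$. Also $\|f_i-1_{A_w}\|_1\to0$, since the mesh tends to zero. So for almost every $w$, we have $f_i\to1_{A_w}$ almost everywhere.

Let $\mathcal A_i$ be the partition of $C\cap A_w$ generated by $A_{y_1},\dots,A_{y_{i-1}}$, and put

$$\Delta_i=\sum_{S\in\mathcal A_i}\big|\langle1_{A_{y_i}}-f_i,1_S\rangle\big|.$$

Conditioning on $w,y_1,\dots,y_{i-1}$ and using (8) gives $\mathbb E\Delta_i\le2^{i-1}4^{-i}$. Hence $\sum_i\Delta_i<\infty$ almost surely.

Fix a comb with these two properties and with $\lambda(C\cap A_w)>0$. Let $s\sim\lambda(\cdot\mid C\cap A_w)$, and set $\sigma_i=\mathbb P(s\in A_{y_i}\mid\mathcal A_i)$. Then

$$\sum_i\mathbb E\big|\sigma_i-\mathbb E[f_i(s)\mid\mathcal A_i]\big|=\frac{\sum_i\Delta_i}{\lambda(C\cap A_w)}<\infty.$$

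Since $f_i(s)\to1$ boundedly, dominated convergence for conditional expectations along a filtration gives $\mathbb E[f_i(s)\mid\mathcal A_i]\to1$. We conclude that $\sigma_i\to1$ almost surely.

The point $s$ can be generated from independent uniform variables $\xi_1,\xi_2,\dots$ as follows. Declare successively that $s\notin A_{y_i}$ exactly when $\xi_i<1-\sigma_i$. Then draw $s$ from its conditional law given all these declarations.

Generate $J$ copies $s_1,\dots,s_J$ in this way, using the numbers $\xi_i+a/J\pmod 1$ for the $a$-th copy. For each $i$, exactly one of these $J$ numbers is below $1/J$. Since $\sigma_i\to1$ for each copy, the event

$$\Omega_k=\{\text{for every }i\ge k,\text{ at most one }s_a\text{ lies outside }A_{y_i}\}$$

has probability tending to $1$.

On $\Omega_k$, choose an index $a$ uniformly among those with $s_a\in A_{y_i}$, and put $Z_i^*=s_a$. Then

$$\mathbb P(\Omega_k,\ Z_i^*\in\cdot)\le\frac{J}{J-1}\,b_k\,\mu_{C,y_i},\qquad b_k=1\vee\sup_{i\ge k}\frac{\lambda(C\cap A_{y_i})}{\lambda(C\cap A_w)}.$$

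Here $b_k\to1$, because $y_i\to w$. Toss one coin with success probability $(1-1/J)/b_k$. If it succeeds and $\Omega_k$ occurs, put $Z_i=Z_i^*$ for all $i\ge k$. Otherwise draw each $Z_i$ from the normalized residual of $\mu_{C,y_i}$.

The conditional probability that the $Z_i$ take more than $J$ values has upper limit at most $1/J$ as $k\to\infty$. The construction is measurable in the comb. For the remaining combs, draw the $Z_i$ independently. The lemma follows by bounded convergence. $\square$

## 6. Writing the coupling into the states

The coupling in Lemma 13 depends on the comb, so it cannot serve directly as the next field. We let the field which creates the comb sample this coupling many times in advance. Each point receives a table of its own moves, encoded by a tiny displacement. A single table is independent of the comb, which will keep the law of each point under control. The next field only has to choose which entry all the points read.

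**Blocks.** Take a filtration $(\mathcal C_j)$ whose cells at stage $j$ have $d$-diameter at most $4^{-j}$, and put

$$\delta_j=\tfrac c2\min_{C\in\mathcal C_j}\lambda(C).$$

Choose integers $k_1\ge2$ and $k_{j+1}\ge k_j^3$ which are large enough for the following two conditions:

- the cells of $\mathcal R_{k_j}$ have $d$-diameter at most $\delta_j$;
- Lemma 13 applies with $J=2^j$ and $k=k_j$ to every $C\in\mathcal C_j$.

Let $I_j=\{i:k_j\le i<k_{j+1}\}$. For each $j$ we shall choose integers $H_j,N_j$ and a finite Borel partition $\mathcal Q_j$.

**Tables.** Fix Borel maps $\psi_C:E\times[0,1]\to C$ such that $\psi_C(y,U)\sim\mu_{C,y}$ when $U$ is uniform. By the transfer theorem (Kallenberg, 2002, Theorem 6.10), the points in Lemma 13 can be written as $Z_i=\psi_C(y_i,U_i)$, where each $U_i$ separately is uniform and independent of the comb.

Given the comb, take independent realizations $(U_i^{C,\nu})_{i\in I_j}$ of these variables, one for each $C\in\mathcal C_j$ and $1\le\nu\le N_j$. Write $Z_i^{C,\nu}=\psi_C(y_i,U_i^{C,\nu})$. The *table* of $i\in I_j$ is

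$$\gamma_i(C,\nu)=\lceil H_jU_i^{C,\nu}\rceil.$$

For each fixed $i$, this table is independent of the comb and is uniform on the finite set $\Gamma_j$ of arrays with entries in $\{1,\dots,H_j\}$. Call a table *balanced* if, in each row $C$, no value occurs more than $2N_j/H_j$ times.

**Writing.** Since $\lambda$ has no atoms, each $Q\in\mathcal Q_j$ contains disjoint Borel sets $Q^\gamma$, $\gamma\in\Gamma_j$, with

$$\lambda(Q^\gamma)=\frac{\lambda(Q)}{k_j^2\,|\Gamma_j|}.$$

Let $D_j$ be their union over $Q$ and $\gamma$, so that $\lambda(D_j)=k_j^{-2}$. For $i\in I_j$, use fresh randomness to draw $y_i'$ from $\lambda(\cdot\mid Q^{\gamma_i})$, where $Q=\mathcal Q_j(y_i)$. For $i<k_1$, put $y_i'=y_i$.

Let $\nu_j$ be uniform on $\{1,\dots,N_j\}$ and $\xi$ uniform on $[0,1]$, independently of each other and of everything so far. For $i\in I_j$ and $C\in\mathcal C_j$, put

$$\widetilde Z_i^C=\psi_C\Big(y_i',\ \frac{\gamma_i(C,\nu_j)-\xi}{H_j}\Big).$$

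**Lemma 14.** *The parameters can be chosen so that $(y_i')$ is a perturbation of the comb, the cells of $\mathcal Q_j$ have $d$-diameter at most $\delta_j$, and for all $i\in I_j$ and $C\in\mathcal C_j$,*

$$\mathbb P(\gamma_i\text{ is not balanced})\le2^{-i},\tag{9}$$

$$\mathbb P\big(\gamma_i\text{ is balanced},\ d(\widetilde Z_i^C,Z_i^{C,\nu_j})>2^{-i}\big)\le2^{-i}.\tag{10}$$

*Proof.* Since $y_i\sim\lambda$ and $\gamma_i$ is independent and uniform, $y_i'$ has density $k_j^21_{D_j}\le i^2$. It is a function of $y_i$ and of variables independent of the comb. Thus (a) and (b) of Definition 7 hold for any choice of the parameters.

Consider the two arguments of $\psi_C$ which appear in (10). The pair $(y_i,U_i^{C,\nu_j})$ has law $\lambda\otimes\mathrm{Leb}$. On the event that $\gamma_i$ is balanced, the other pair has density at most $2k_j^2$ with respect to this measure. The first coordinates share a cell of $\mathcal Q_j$, and the second coordinates differ by at most $1/H_j$.

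By Lusin's theorem, the finitely many maps $\psi_C$ are uniformly continuous outside a set of arbitrarily small measure. Hence (10) holds once $H_j$ is large and the mesh of $\mathcal Q_j$ is small, with thresholds which do not depend on $N_j$. Fix such an $H_j$. Then fix $N_j$ so that (9) holds, using the law of large numbers.

It remains to check (c). Let $h\in I_j$ and $i>h$. Given the comb, the tables and $y_i'$, the probability that $y_h'\notin A_x$ is at most

$$k_j^2\,|\Gamma_j|\,\lambda(E\setminus A_x\mid\mathcal Q_j(y_h)).$$

Given $(w,y_i')$, the point $y_h$ has density at most $L_j=1/\min\{\lambda(R):R\in\mathcal R_{k_{j+1}}\}$, by (b). The probability in (c) is therefore at most

$$L_jk_j^2\,|\Gamma_j|\ \big\|1_{A_x}-\mathbb E_\lambda[1_{A_x}\mid\mathcal Q_j]\big\|_2^2.$$

The family $\{1_{A_x}:x\in E\}$ is compact in $L^2(\lambda)$. So this bound tends to zero, uniformly in $x$, as the mesh of $\mathcal Q_j$ tends to zero. We choose $\mathcal Q_j$ last, fine enough to meet all the requirements. $\square$

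**Proposition 15.** *Some finite composition of independent fields has finite range with positive probability.*

*Proof.* By Lemma 14 and Corollary 12, the sequence $(y_i')$ is attainable. Take $z\sim\lambda$, $(\nu_j)$ and $\xi$ independent of one another, of the labelled comb, and of the fields which attain it.

We define a partial field which reads the tables. Suppose that $y$ belongs to at least one and only finitely many of the sets $D_j$. Let $j$ be the largest such index, let $\gamma\in\Gamma_j$ be the table for which $y\in Q^\gamma$, and let $C=\mathcal C_j(z)$. If $\gamma$ is balanced and $\lambda(A_y\mid C)\ge c$, put

$$Y(y)=\psi_C\Big(y,\ \frac{\gamma(C,\nu_j)-\xi}{H_j}\Big).$$

In all other cases leave $Y(y)$ undefined. Balance gives

$$\mathbb P(Y(y)\in S)\le2\sum_{C:\,\lambda(A_y\mid C)\ge c}\lambda(C)\,\mu_{C,y}(S)\le\frac2c\,\lambda(S\cap A_y).$$

So $Y$ is a partial field. Its only randomness is $(z,(\nu_j),\xi)$, so it is independent of the earlier fields.

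By (4), with positive probability the inclusion in Definition 6 holds and also

$$\lim_j\lambda(A_w\mid\mathcal C_j(z))>2c.$$

We work on this event and write $C_j=\mathcal C_j(z)$. Almost surely, the following four statements hold for all large $j$.

1. *For $i\in I_j$, the largest index of a set $D_{j'}$ containing $y_i'$ is $j$.* The probability of failure is at most $k_{j+1}k_j^2\sum_{j'>j}k_{j'}^{-2}\le2/k_j$, which is summable.

2. *For $i\in I_j$, we have $\lambda(A_{y_i'}\mid C_j)\ge c$.* This follows from $d(y_i',w)\le2\delta_j\le c\,\lambda(C_j)$.

3. *For $i\in I_j$, the table $\gamma_i$ is balanced and $d(\widetilde Z_i^{C_j},Z_i^{C_j,\nu_j})\le2^{-i}$.* This follows from (9), (10) and the Borel–Cantelli lemma.

4. *The points $Z_i^{C_j,\nu_j}$, $i\in I_j$, take at most $2^j$ values.* By Lemma 13, the probability of failure is at most $2^{1-j}$.

By the first three statements, $Y(y_i')=\widetilde Z_i^{C_j}$ for all $i\in I_j$ and all large $j$. The values in the fourth statement lie in $C_j$, hence within $d$-distance $4^{-j}$ of $z$. It follows that, for all large $j$,

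$$\lambda\Big(A_z\setminus\bigcap_{i\ge k_j}A_{Y(y_i')}\Big)\le\sum_{j'\ge j}2^{j'}4^{-j'}+\sum_{i\ge k_j}2^{-i}<\alpha.$$

Thus the sets $A_{Y(y_i')}$, with finitely many exceptions, have an intersection of positive measure.

Finally, draw an independent $\Phi\sim\lambda$ and apply the partial field

$$y\longmapsto\Phi,\qquad\text{defined when }\Phi\in A_y.\tag{11}$$

With positive probability, it sends all but finitely many of the remaining points to $\Phi$. Apply Lemma 4 to both partial fields. $\square$

*Proof of Theorem 2.* By Proposition 15, there is an integer $k$ such that some composition has at most $k$ values with positive probability. Choose a Borel set $W$ with $\pi(W)>0$ and $d$-diameter less than $\alpha/k$. Use Lemma 5 to send these values into $W$. For any $k$ points of $W$, the corresponding sets $A_y$ have an intersection of positive measure. A further independent copy of (11), completed by Lemma 4, therefore merges them with positive probability.

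We now have independent fields $\mathfrak X_1,\dots,\mathfrak X_t$ whose composition is constant with some probability $p>0$. Let $\mathfrak X$ equal $\mathfrak X_0$ with probability $1-\epsilon$, and equal each of $\mathfrak X_1,\dots,\mathfrak X_t$ with probability $\epsilon/t$. This mixture satisfies (1). In its flow, each block of $t$ consecutive steps is constant with probability at least $p(\epsilon/t)^t$, independently over disjoint blocks. The flow therefore collapses at a time with geometric tails. $\square$

## 7. Examples and limitations

**Example: Metropolis chains.** On a torus, take any symmetric proposal density $f$, and any Borel target density with values in $[a,b]$, where $0<a\le b<\infty$. The Metropolis kernel dominates $(a/b)f(y-x)\,dy$. Some power of the proposal kernel satisfies Doeblin's condition, so the same is true of the Metropolis kernel. Theorem 2 gives a collapsing flow, although neither the proposal nor the target need be continuous anywhere.

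**Example: singular steps.** The non-singularity assumption in Corollary 3 cannot simply be removed. On $\mathbb R^2/\mathbb Z^2$, let the step be uniform on the circle of radius $1/4$ about the origin. The two-step law has a density, so the walk is uniformly ergodic. For $x\ne x'$, however, $P(x,\cdot)$ and $P(x',\cdot)$ are mutually singular. In any flow of independent fields, the paths from two given distinct points almost surely never meet.

We have not determined which singular step laws admit a collapsing flow. The construction is also not a practical algorithm. It uses eight special fields together with two applications of Lemma 5, and we have no useful lower bound on the probability that they all succeed.
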